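# The Limit of Adaptive Quantization: Nearly Optimal Bit Allocation for Preserving the FedAvg Model in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedDQ sets the bit-length of each federated learning round by the range of the model update. We determine how much any scheme can improve on this rule when the server must recover the final model of unquantized, full-gradient FedAvg within mean squared error $\epsilon^2$. Consider $n\ge2$ clients, $K$ rounds, and updates of norm at most $r_m$ in round $m$. In high dimension, the minimax number of bits per client and coordinate is the sum of
$$b_m=\tfrac12\log_2\Big(1+\frac{Kq^{2(K-m)}w_m^2}{n\epsilon^2}\Big),$$
up to a constant per round and twice the total variation of $b_m$. Here $q\in[1/2,2]$ is the contraction or expansion factor of a round. If the losses may change between rounds, $w_m=r_m$. If they are fixed and the updates obey a moderately descending profile, $w_m^2=q^2r_{m-1}^2-r_m^2$. The result covers smooth convex losses. It also covers strongly convex and non-convex losses when all $b_m$ exceed a logarithmic threshold. The lower bound holds for all interactive randomized protocols, and a simple round-by-round quantizer attains the upper bound.

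## I. Introduction

In federated learning (FL), clients upload a model update in every round [1], and quantization reduces the size of these uploads. There is no agreement on how to spread the bits over the rounds. AdaQuantFL [2] and DAdaQuant [3] increase the bit-length during training. In FedDQ, Qu, Song and Tsui [4] keep the bin width constant, so the bit-length descends with the range of the updates (see also [5]). DQ-SGD [6] weights the gradient norm by a geometric factor. Other methods encode differences of consecutive updates [7], [8], [9].

These rules come from heuristics or from optimizing an upper bound for one family of quantizers, so they leave open whether a different protocol could do much better. The closest lower bounds do not settle this either. Those of Tsitsiklis and Luo [7] and Alistarh and Korhonen [10] amount to about one accurate vector per client for the whole run. Those of Suresh *et al.* [11] and Zhang *et al.* [12] treat one aggregation. They cannot simply be summed over rounds, since a server that wants only the final model need not reconstruct any intermediate update.

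We prove a lower bound that does add up over the rounds. To our knowledge, it is the first converse for the allocation of bits over training that holds against all protocols. Our criterion is the distance to the unquantized model. On convex losses, the accumulated quantization variance minimized in [4] bounds the mean square of this distance.

Under Assumptions 1–3 below and in high dimension, the contributions are:

1) We prove a lower bound with leading constant one, for every $n\ge2$ and any number of local steps, against protocols with unlimited interaction and computation.

2) We give a scheme that matches it up to a constant number of bits per coordinate and round, provided that $b_m$ has total variation $O(K)$.

3) We locate FedDQ relative to the optimum. With the range replaced by the root mean square, its rule is optimal in this sense for changing convex losses. For fixed convex losses, the right statistic is the *decrease* of the squared update norm.

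## II. Preliminaries

### A. Federated Learning

Norms are Euclidean, logarithms are binary, and $\log_+=\max(\log,0)$. There are $n\ge2$ clients and $K\ge2$ rounds. In round $m\in\{0,\dots,K-1\}$, client $i$ takes $\tau$ gradient steps of size $\eta$ on a loss $f_{i,m}:\mathbb R^d\to\mathbb R$. Write $T_{i,m}=(I-\eta\nabla f_{i,m})^\tau$. The unquantized run starts at $X_0=0$ and follows
$$\Delta_m^i=T_{i,m}X_m-X_m,\qquad \Delta_m=\frac1n\sum_i\Delta_m^i,\qquad X_{m+1}=X_m+\Delta_m .$$

### B. Quantization and General Protocols

Stochastic uniform quantization with bin width $\alpha$ rounds each coordinate, without bias, to one of its two neighboring grid points. The error $e$ satisfies $\mathbb E\|e\|^2\le d\alpha^2/4$. FedDQ fixes $\alpha$ and spends $\lceil\log(\mathrm{range}/\alpha)\rceil$ bits per coordinate.

In a general *protocol*, each client knows all of its own losses from the start. The clients write bits on a public blackboard, so the downlink is free. Each bit is a measurable function of the writer's losses, the blackboard and public random coins. The blackboard and the coins determine who writes next, when to stop, and the output $\hat X$. Private coins can be made public without changing cost or error.

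Let $B^*$ be the infimum of the worst-case expected number of bits, over protocols with $\mathbb E\|\hat X-X_K\|^2\le\epsilon^2$ on every instance allowed by Assumptions 1 and 2. A protocol may know all parameters in these assumptions.

## III. Intuitive and Theoretical Analysis

### A. Intuitive Analysis

The range of an update leaves out two effects.

1) An error made in round $m$ passes through all later rounds. Strong convexity damps it, and negative curvature can amplify it.

2) With fixed convex losses, the local updates can change only if the global update becomes shorter. An update whose norm barely decreases is therefore almost a repetition of the previous one.

We show that, in the worst case, there is little else to exploit. In our hard instance, the average of the clients' moves in each round forms an address. The next round looks up private random tables at that address and stores the result in the model. Recovering the final model then forces the clients to communicate almost every address.

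### B. Theoretical Analysis

**Assumption 1 (losses).** *For some $-L\le\mu<L$, every $f_{i,m}-\frac\mu2\|\cdot\|^2$ is convex with $(L-\mu)$-Lipschitz gradient. Moreover, $0<\eta\le1/L$ and $q\in[1/2,2]$, where*
$$\beta=1-\eta\mu,\qquad q=\beta^\tau,\qquad \ell=\eta(L-\mu)/\beta\in(0,1].$$

The choice $\mu=0$ gives smooth convex losses, with $q=1$. The choice $\mu=-L$ gives all $L$-smooth losses. A local step can be written as
$$x\mapsto\beta\,(x-\nabla\psi(x)),\qquad \psi=\tfrac\eta\beta\big(f-\tfrac\mu2\|\cdot\|^2\big),\tag{1}$$
and the condition on $f$ says exactly that $\psi$ is convex and $\ell$-smooth.

**Assumption 2 (update sizes).** *Positive numbers $r_0,\dots,r_{K-1}$ satisfy $\|\Delta_m^i\|\le r_m$ for all $i,m$. One of two cases is specified.*

*(C) Changing losses. There is no further restriction, and $w_m=r_m$.*

*(F) Fixed losses. Here $f_{i,m}=f_i$ and $w_0=r_0$. For $m\ge1$,*
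$$q^2\|\Delta_{m-1}\|^2-\|\Delta_m\|^2\le w_m^2:=q^2r_{m-1}^2-r_m^2,$$
*and the profile descends moderately:*
$$\gamma_m:=1-\frac{r_m}{\min(q,1)\,r_{m-1}}\in(0,\ell/4].$$

Define
$$\theta=\epsilon\sqrt{n/K},\qquad b_m=\tfrac12\log\big(1+q^{2(K-m)}w_m^2/\theta^2\big),$$
$$J=\lceil\max_m b_m\rceil,\qquad V=b_0+\sum_{m=1}^{K-1}|b_m-b_{m-1}|,\qquad \Gamma=51+2\log(\tau/\ell).$$
We call $V$ the total variation of $b_m$.

**Assumption 3 (resolution).** *Either $\mu=0$, or $b_m\ge\Gamma+\frac12\log(KJ)$ for all $m$.*

Since $n\ge2$, the second alternative implies
$$q^{K-m}w_m\ge2^\Gamma\epsilon\sqrt J.\tag{2}$$

**Theorem 1.** *Under Assumptions 1–3, if $d\ge\max\{4KJ^2,\,8\log n,\,64\}$, then*
$$B^*\ge nd\Big(\sum_{m=0}^{K-1}b_m-2V-K\Gamma\Big).$$

The proof is in the Appendix.

## IV. Design and Distortion Proof

### A. Design of the Quantizer

The scheme combines geometric weighting, as in [6], with differential coding, as in [7], [8]. Let $\tilde X_m$ be the quantized run, with $\tilde X_0=0$, and put $\alpha_m=2\theta q^{m+1-K}/\sqrt d$.

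In round $m$, client $i$ and the server share a prediction $P_m^i$. It is zero in case (C) and in round $0$. Otherwise,
$$P_m^i=Q_{m-1}^i+(q-1)(\tilde X_m-\tilde X_{m-1}).$$
Independently of the other clients, client $i$ stochastically rounds $T_{i,m}\tilde X_m-\tilde X_m-P_m^i$ to a vector $\alpha_mk_m^i$ with $k_m^i\in\mathbb Z^d$. The server sets
$$Q_m^i=P_m^i+\alpha_mk_m^i,\qquad \tilde X_{m+1}=\tilde X_m+\frac1n\sum_iQ_m^i .$$

To send $k\in\mathbb Z^d$, the client writes in unary the least integer $j\ge0$ with $\|k\|\le2^j\sqrt d$. It then writes the index of $k$ among the integer points of that ball. The scheme does not need to know the numbers $r_m$.

### B. Distortion and Cost Proof

**Theorem 2.** *Under Assumptions 1–3, the scheme satisfies $\mathbb E\|\tilde X_K-X_K\|^2\le\epsilon^2$, and its expected number of bits is at most*
$$n(d+1)\sum_{m=0}^{K-1}\big(b_m+\tfrac12\log\tau+7\big).$$

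*Proof.* Drop the round index of $T_{i,m}$ and put $U_i=T_i-qI$. Run (1) from two points $x,y$, and let $u_j$ be the difference of the two gradients of $\psi$ at step $j=0,\dots,\tau-1$. Cocoercivity of $\nabla\psi$ and $\ell\le1$ give
$$\|T_ix-T_iy\|^2\le q^2\|x-y\|^2-\sum_j\|\beta^{\tau-j}u_j\|^2 .$$
Also $U_ix-U_iy=-\sum_j\beta^{\tau-j}u_j$. The Cauchy–Schwarz and Jensen inequalities yield
$$\Big\|\frac1n\sum_i(T_ix-T_iy)\Big\|^2\le q^2\|x-y\|^2-\frac1{\tau n}\sum_i\|U_ix-U_iy\|^2.\tag{3}$$

*Distortion.* Put $g_{-1}=0$ and
$$E_m=q^{2(K-m)}\mathbb E\|\tilde X_m-X_m\|^2,\qquad g_m=\frac{q^{2(K-m-1)}}n\sum_i\mathbb E\|U_i\tilde X_m-U_iX_m\|^2.$$
Given the past, the rounding errors $e_m^i$ are independent and centered, with $q^{2(K-m-1)}\mathbb E\|e_m^i\|^2\le\theta^2$. By (3), $E_{m+1}\le E_m-g_m/\tau+\theta^2/n$. Hence
$$E_m\le\epsilon^2\quad(m\le K),\qquad \sum_m g_m\le\tau K\theta^2/n.\tag{4}$$

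*Cost.* In case (F) with $m\ge1$,
$$\alpha_mk_m^i=(U_iX_m-U_iX_{m-1})+(U_i\tilde X_m-U_iX_m)-(U_i\tilde X_{m-1}-U_iX_{m-1})+e_m^i-e_{m-1}^i .$$
Applying (3) to $X_m$ and $X_{m-1}$ shows that the first term has mean square at most $\tau w_m^2$ over the clients. In the remaining cases,
$$\alpha_mk_m^i=\Delta_m^i+(U_i\tilde X_m-U_iX_m)+(q-1)(\tilde X_m-X_m)+e_m^i .$$
Here the third term vanishes if $\mu=0$. Otherwise it has mean square at most $w_m^2$, by (2) and (4).

Put $x_m=q^{2(K-m)}w_m^2/\theta^2$ and $y_m=(g_m+g_{m-1})/(\tau\theta^2)$. Using Cauchy–Schwarz and $q\ge1/2$, both decompositions give
$$1+\frac1{nd}\sum_i\mathbb E\|k_m^i\|^2\le1+5(\tau x_m+\tau y_m+2)\le16\tau(1+x_m)(1+y_m).$$

A ball of radius $2^j\sqrt d$ contains at most $(1.5\sqrt{2\pi e}\,2^j)^d$ integer points, by comparison of volumes. A message therefore has at most $(d+1)(j+3)$ bits, where $j\le1+\frac12\log(1+\|k\|^2/d)$. By Jensen's inequality, the expected cost of round $m$ is at most
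$$n(d+1)\big(b_m+\tfrac12\log\tau+6+\tfrac12\log(1+y_m)\big).$$
By (4), the average of $y_m$ is at most $2/n\le1$. Jensen's inequality over $m$ completes the proof. ∎

## V. Examples and Discussions

### A. Comparison with FedDQ

Fix $\tau$ and $\ell$. Under the hypotheses of Theorem 1, the two theorems give
$$\frac{B^*}{nd}=\sum_m b_m\pm O(K+V).\tag{5}$$
For monotone $b_m$ we have $V\le2J$. Table I lists $b_m$ for rounds with $m\ge1$ and $b_m\ge1$, up to an additive constant that depends only on $q$.

**Table I. Bit allocation attaining (5)**

| Losses | Bits per coordinate in round $m$ |
|---|---|
| Convex, changing | $\log(r_m/\theta)$ |
| Convex, fixed | $\log\big(\sqrt{r_{m-1}^2-r_m^2}/\theta\big)$ |
| Strongly convex, changing | $\log(r_m/\theta)-(K-m)\log(1/q)$ |
| Non-convex, either case | $\log(r_m/\theta)+(K-m)\log q$ |

The first row is FedDQ's rule with $\alpha=2\theta/\sqrt d$ and with the root mean square $r_m/\sqrt d$ in place of the range. In this setting, error feedback, sparsification and additional interaction cannot save more than the error term of (5) in the worst case.

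The second row shows what fixed data allow. For a geometric profile, the saving is a constant per round. For $r_m=1/(K+m)$ with $K\ge4/\ell$ and $\theta\le K^{-3/2}$, it is $\frac12\log K+O(1)$ bits per round.

The third row explains why both trends appear in the literature. For $r_m=\rho^m$, the allocation descends if $\rho<q$ and ascends if $\rho>q$. It descends only when the updates shrink faster than training forgets its errors.

### B. The Cost of the Limiting Model

**Corollary 1.** *Fix $n\ge2$, $\tau$, $\ell=\eta L\le1$ and $\rho\in[1-\ell/4,1)$. Consider fixed convex $L$-smooth losses with $\|\Delta_m^i\|\le\rho^m$ for all $m\ge0$. Let $\Lambda=\log(1/\epsilon)\to\infty$ and $d\ge C\Lambda^3$, where $C$ is a sufficiently large constant depending on the fixed parameters. The minimax cost of recovering $\lim_mX_m$ within mean squared error $\epsilon^2$ is*
$$nd\left(\frac{\Lambda^2+\Lambda\log\Lambda}{2\log(1/\rho)}+O(\Lambda)\right).$$

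*Proof.* Take the least $K$ with $\rho^K/(1-\rho)\le\epsilon/2$, so $K=\Lambda/\log(1/\rho)+O(1)$. In both cases (C) and (F),
$$b_m=\Lambda+\tfrac12\log\Lambda-m\log(1/\rho)+O(1).$$
For the upper bound, apply Theorem 2 in case (C) with accuracy $\epsilon/2$. For the lower bound, apply Theorem 1 in case (F), with the extension at the end of the Appendix. ∎

### C. Limitations

The lower bound concerns the model and not its training loss. The hard instances of Corollary 1 have a common minimizer that is known in advance, and the whole cost lies in identifying the minimizer that FedAvg selects.

The bound controls the total number of bits, not the time at which they are sent. Case (C) permits a different batch in each round, but we prove no converse for i.i.d. mini-batch noise. The constant $\Gamma$ is not optimized and is too large to be informative at practical bit-lengths.

## VI. Conclusion

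Under Assumptions 1–3 and in high dimension, we determined the communication needed to preserve the FedAvg model, up to $O(K+V)$ bits per client and coordinate. FedDQ's constant bin width attains this limit on convex losses when paired with a norm-based code, applied to differences of updates if the data are fixed. With strong convexity or negative curvature, a geometrically varying bin width attains it.

## Appendix

We state three general lemmas, construct the hard losses in a fourth, and then combine them.

**Lemma 1** ([13, Theorem 2.4]; see [14] for finite sets)**.** *Let values $F(x)$ and vectors $F'(x)$ be given on an arbitrary subset of $\mathbb R^d$. Suppose that all pairs satisfy*
$$F(x')-F(x)-\langle F'(x),x'-x\rangle\ge\tfrac1{2\ell}\|F'(x')-F'(x)\|^2.\tag{6}$$
*Then the convex envelope of $\inf_x\{F(x)+\langle F'(x),\cdot-x\rangle+\frac\ell2\|\cdot-x\|^2\}$ is convex and $\ell$-smooth, and it has these values and gradients.*

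The next lemma uses the standard ball-growing argument [15].

**Lemma 2.** *Let $R,\delta>0$ and $J'=\lceil\log_+(R/\delta)\rceil$. The ball of radius $R$ about the origin of $\mathbb R^p$ contains a finite nonempty set $\mathcal C$ with*
$$p\big(\log_+(R/\delta)-3\big)\le\log|\mathcal C|\le5pJ'.$$
*For each level $0\le l<J'$, the set $\mathcal C$ has a partition into cells of size at most $2^{5pl}$, with distinct cells at distance at least $2^l\delta$.*

*Proof.* If $R\le\delta$, take $\{0\}$. Otherwise start from a maximal $\delta$-separated subset of the ball. Its size lies between $(R/\delta)^p$ and $(1+2R/\delta)^p\le2^{5pJ'}$. The cells of level $0$ are singletons.

At level $l\ge1$, choose an unassigned surviving point. Let $N_j$ count the unassigned surviving points within distance $j2^l\delta$ of it. Since $N_0=1$ and $N_{4^l}\le(1+2\cdot8^l)^p\le2^{5pl}$, some $j<4^l$ satisfies $N_{j+1}\le2^{5pl/4^l}N_j$. Make the inner $N_j$ points a cell, delete the other $N_{j+1}-N_j$, and repeat.

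This level keeps at least a fraction $2^{-5pl/4^l}$ of the points, and $\sum_l5l/4^l<3$. Restrict all partitions to the final survivors. ∎

The third lemma says that $\nu$ clients must write about $\nu$ bits to reveal one bit about their average. Distributed data processing inequalities for independent noise appear in [16]. Here the noise sums to zero, and the proof follows Ball's use of the Brascamp–Lieb inequality for sections of the cube [17].

**Lemma 3.** *Let $M\in\mathbb R^{d'}$ be a random vector with finitely many values. Independently, let $(\xi^1,\dots,\xi^\nu)$ be standard Gaussian on the subspace $\mathcal E=\{\sum_i\xi^i=0\}$ of $(\mathbb R^{d'})^\nu$, conditioned on an event of probability at least $1/2$. Let $\Pi$ be a discrete function of $(M+\xi^i)_i$ whose level sets are product sets $A_\pi=\prod_iA_{\pi,i}$. Then*
$$I(M;\Pi)\le H(\Pi)/\nu+d'+\nu\,\mathbb E\|M\|^2+1.$$

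*Proof.* We may assume $\nu\ge2$ and $H(\Pi)<\infty$. Put $c=1-1/\nu$. The maps $B_i\xi=\xi^i/\sqrt c$ on $\mathcal E$ satisfy $B_iB_i^*=I$ and $\sum_icB_i^*B_i=I_{\mathcal E}$. Under these two conditions, the geometric Brascamp–Lieb inequality [17], [18] states that
$$\int_{\mathcal E}\prod_iF_i(B_i\xi)^c\,d\xi\le\prod_i\Big(\int F_i\Big)^c$$
for all nonnegative integrable $F_i$.

Fix $M$. Take $u_i(x)=\mathbf 1_{A_{\pi,i}}(x)e^{-\|x\|^2/2}$ and $F_i(x)=u_i(M+\sqrt c\,x)^{1/c}$. Since $u_i\le1$, we have $\int F_i\le c^{-d'/2}\int u_i$. On $\mathcal E$ we also have $\sum_i\|M+\xi^i\|^2=\nu\|M\|^2+\|\xi\|^2$.

Let $Q(\pi)$ be the standard Gaussian measure of $A_\pi$. The Gaussian normalizing constants cancel, because $\dim\mathcal E=c\nu d'$. Allowing a factor $2$ for the conditioning, we obtain
$$\Pr(\Pi=\pi\mid M)\le2e^{\nu\|M\|^2/2}c^{-(\nu-1)d'/2}Q(\pi)^c\le2e^{(\nu\|M\|^2+d')/2}Q(\pi)^c .$$
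The sets $A_\pi$ are disjoint, so $\mathbb E\log(1/Q(\Pi))\ge H(\Pi)$. Thus $H(\Pi\mid M)\ge cH(\Pi)-d'-\nu\mathbb E\|M\|^2-1$. ∎

### The hard losses

Write a model as $(t,z,y)$. It consists of a clock $t\in\mathbb R$, an address $z\in\mathbb R^p$, and a memory $y=(y_0,\dots,y_{K-1})\in(\mathbb R^J)^K$, where $p=d-1-KJ$. The condition on $d$ gives
$$(d-p)J\le d/2,\qquad nKe^{-p/2}\le1/2,\qquad\log(1+8ndKJ)\le p.\tag{7}$$

In the minima below, undefined terms are omitted. Put
$$\omega_m=\min(w_m,w_{m+1}),\qquad S_m=\frac{\ell\,\omega_m}{2^{13}\tau^2},\qquad \lambda=\frac\ell2 .$$
Put $s_0=s_K=0$, and $s_m=\min(S_{m-1},S_m)$ otherwise. Apply Lemma 2 with
$$R_m=\frac{s_m}{\sqrt n},\qquad \delta_m=\frac{12\,\epsilon\,q^{m-K}}{\ell\sqrt K}$$
to get a set $\mathcal C_m$ with $J_m$ levels. For $m=0$, take $\mathcal C_0=\{0\}$ and $J_0=0$. Since $R_m/\delta_m\le q^{K-m}w_m/\theta$, we have $J_m\le J$.

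A *table* assigns a sign to each cell of each level of each $\mathcal C_m$. It defines $h_m:\mathcal C_m\to\mathbb R^J$ as follows. For $l<J_m$, entry $l$ of $h_m(z)$ is $\delta_m/2$ times the sign of the level-$l$ cell of $z$. The other entries are zero.

We have $\|h_m(z)\|\le\delta_m\sqrt{J_m}/2\le R_m/2$. The map $h_m$ is also $1$-Lipschitz. Indeed, if $l$ is the highest level separating $z$ and $z'$, then
$$\|h_m(z)-h_m(z')\|\le\delta_m\sqrt{l+1}\le2^l\delta_m\le\|z-z'\|.$$

**Lemma 4.** *Let client $i$ hold a table, with maps $h_m^i$, and vectors $a_0^i,\dots,a_K^i\in\mathbb R^p$ with $\|a_m^i\|\le5s_m$. From these data alone, it can construct losses satisfying Assumption 1, fixed in case (F), with the following property. If $z_m:=\frac1n\sum_ia_m^i\in\mathcal C_m$ for all $m<K$, then Assumption 2 holds, and memory block $m$ of $X_K$ equals*
$$\frac{\lambda q^{K-m}}n\sum_ih_m^i(z_m).\tag{8}$$

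*Proof.* We prescribe values and gradients of the function $\psi$ in (1) and apply Lemma 1. In case (F), one function serves all rounds. In case (C), each round has its own function, built from the points of that round only.

*Step 1: the clock.* Let $\beta_-=\min(\beta,1)$, $Z=\sum_{j<\tau}\beta_-^j$ and $\bar\jmath=\sum_{j<\tau}j\beta_-^j/Z$. Let $\kappa_m=\min(\gamma_m,\gamma_{m+1})/(8\tau)$ in case (F), and $\kappa_m=\ell/(32\tau)$ in case (C). For $0\le j<\tau$, define
$$v_{m\tau+j}=\frac{r_m\beta_-^j}{2Z}\big(1-(j-\bar\jmath)\kappa_m\big),\qquad t_0=0,\quad t_{k+1}=t_k+v_k .$$
Call $t_{m\tau},\dots,t_{m\tau+\tau-1}$ the *stations* of round $m$. The steps of round $m$ sum to $r_m/2$, and each is at least $r_m/(5\tau)$.

Choose $\Phi$ with $\Phi'(t_k)=t_k-t_{k+1}/\beta$ at the stations. Let $\Phi'$ be linear between consecutive stations and constant outside their span. Between consecutive stations $t_k$ and $t_{k+1}$,
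$$\Phi''=\chi_k:=1-(1-\chi)(1-\chi_k'),\qquad \chi=1-\frac{\beta_-}\beta,\qquad \chi_k'=1-\frac{v_{k+1}}{\beta_-v_k}.$$
Since $\mu\ge-L$, we have $0\le\chi\le\ell/2$. Inside round $m$, $\chi_k'\in[\kappa_m/2,2\kappa_m]$. Between rounds $m$ and $m+1$ in case (F), with $\gamma=\gamma_{m+1}$,
$$1-\gamma\le1-\chi_k'\le(1-\gamma)\frac{1+\gamma/8}{1-\gamma/8}\le1-\frac\gamma2 .$$
Hence $0\le\Phi''\le3\ell/4$, and the steps decrease. If such an interval has an endpoint in round $m$, then $\chi_k\ge\max(\chi,\kappa_m/2)$ and $v_k\ge r_m/(5\tau)$.

In case (F), we have $w_m^2\le2q^2r_{m-1}^2(\tau\chi+\gamma_m)$ and $qr_{m-1}\le8r_m/3$. Using the first bound for both $m$ and $m+1$, we get for such an interval
$$\omega_m^2\le15r_m^2(\tau\chi+8\tau\kappa_m)\le256\,\tau r_m^2\chi_k .$$
In case (C), $\ell\omega_m^2\le\ell r_m^2\le64\tau r_m^2\chi_k$.

Let $t\ne t'$ be stations of rounds $m$ and $m'$, possibly with $m=m'$. Put $S=\max(S_m,S_{m'})$ and
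$$D=\Phi(t')-\Phi(t)-\Phi'(t)(t'-t).$$
This is the integral of $\Phi''(x)|t'-x|$ over the segment between $t$ and $t'$. Each interval in the segment contributes at least $\chi_kv_k^2/2$. Considering the first and last intervals gives
$$D\ge\frac{\ell\max(\omega_m,\omega_{m'})^2}{12800\,\tau^3}\ge\frac{5000\,S^2}{\ell}.\tag{9}$$
Since $\Phi$ is convex and $(3\ell/4)$-smooth, we also have
$$\tfrac34D\ge\tfrac1{2\ell}\big(\Phi'(t')-\Phi'(t)\big)^2.\tag{10}$$

*Step 2: the prescribed data.* Put
$$c_m^i=a_{m+1}^i/q-(1-\lambda)a_m^i,\qquad \mathcal Y_m=\{y:\|y_{m'}\|\le\max(s_{m'},S_m)\text{ for all }m'\}.$$
At a point $(t,u)$ with $u=(z,y)$, prescribe the value $\Phi(t)+\phi$ and the gradient $(\Phi'(t),G)$ as follows.

- *Active points* of round $m$ have $t=t_{m\tau}$, $z\in\mathcal C_m$, $y\in\mathcal Y_m$ and $y_m=0$. There $\phi=\frac\lambda2\|z\|^2-\langle c_m^i,z\rangle$. The vector $G$ equals $\lambda z-c_m^i$ on the address, $-\lambda h_m^i(z)$ on memory block $m$, and zero elsewhere.
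- *Passive points* of round $m$ have $t=t_{m\tau+j}$ with $1\le j<\tau$, $\|z\|\le32S_m$ and $y\in\mathcal Y_m$. There $\phi=0$ and $G=0$.

Since $\|c_m^i\|\le15S_m$, we have $\|G\|\le16S_m$ and $|\phi|\le16S_m^2$ in round $m$.

*Step 3: checking (6).* For two passive points, (6) follows from the convexity and smoothness of $\Phi$.

For two active points of the same round, the left side is $\frac\lambda2\|z-z'\|^2$. As $h_m^i$ is $1$-Lipschitz, the right side is at most $2\lambda^2\|z-z'\|^2/(2\ell)$, which is the same quantity.

Every other pair lies at distinct stations. By (10), it suffices to show
$$|\phi|+|\phi'|+|\langle G,u'-u\rangle|+\tfrac1{2\ell}\|G-G'\|^2\le D/4 .$$
If $G\neq0$, it is supported on the address and on block $m$, where $u'-u$ has norm at most $34S$. The left side is therefore at most $(32+544+512)S^2/\ell$, and (9) applies. Lemma 1 now provides $\psi$.

*Step 4: the run.* Suppose that $X_m=(t_{m\tau},u)$ is active with address $z_m$. This holds for $m=0$. By (1), client $i$ visits the points
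$$\big(t_{m\tau+j},\ \beta^j(u-G)\big),\qquad j=1,\dots,\tau,$$
provided that those with $j<\tau$ are passive. Their addresses have norm at most $32S_m$. Their memories lie in $\mathcal Y_m$ for the following reasons.

- If $\mu=0$, block $m'$ always has norm at most $s_{m'}$.
- If $\mu\ne0$, every memory entry has magnitude at most $6\epsilon q^{m-K}/\sqrt K$ throughout round $m$. Thus $\|y\|\le6\epsilon\sqrt Jq^{m-K}\le S_m$, by (2).

The averaged address is $q\big((1-\lambda)z_m+\frac1n\sum_ic_m^i\big)=z_{m+1}$. With the same memory bounds, $X_{m+1}$ is active if $m+1<K$. Formula (8) follows by induction.

Finally, $\Delta_m^i=(r_m/2,\ (q-1)u-qG)$. The second component has norm at most $34S_m\le\omega_m/200$, and $\omega_m\le3r_m$. Hence $\|\Delta_m^i\|\le r_m$. In case (F),
$$q^2\|\Delta_{m-1}\|^2-\|\Delta_m\|^2\le w_m^2/4+4(\omega_{m-1}/200)^2\le w_m^2 .\qquad∎$$

### Proof of Theorem 1

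*The input distribution.* Split the clients into groups of sizes $\nu_1=\lceil n/2\rceil$ and $\nu_2=\lfloor n/2\rfloor$, both at least $n/3$. Draw the following independently, for $1\le m<K$ and $g\in\{1,2\}$:

- a uniformly random table $\sigma^g$, shared by group $g$;
- a uniform point $z_m\in\mathcal C_m$, and a uniform point $\zeta_m$ in the ball of radius $R_m$;
- vectors $\xi^i=(\xi_m^i)_m\in\mathbb R^{p(K-1)}$ for the clients of group $g$, jointly standard Gaussian on their zero-sum subspace and conditioned on $\|\xi_m^i\|\le2\sqrt p$ for all $i,m$.

Before conditioning, each norm bound fails with probability at most $e^{-p/2}$, by Gaussian concentration. By (7), the conditioning event has probability at least $1/2$. For client $i$ in group $g$, put
$$a_m^i=M_m^g+\frac{s_m}{\sqrt p}\xi_m^i,\qquad M_m^1=z_m+\frac n{\nu_1}\zeta_m,\qquad M_m^2=z_m-\frac n{\nu_2}\zeta_m .$$
Then $\|M_m^g\|\le4R_m$, $\|a_m^i\|\le5s_m$ and $\frac1n\sum_ia_m^i=z_m$. So Lemma 4 gives valid instances. Write $a^{(g)}$ for all vectors of group $g$, and $\mathbf z=(z_m)_m$.

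Consider a protocol with mean squared error at most $\epsilon^2$ and transcript $\Pi$. Let $B_g$ be the expected number of bits written by group $g$, and let $B=B_1+B_2$. We may assume $B\le ndKJ$, since otherwise the bound holds. For fixed coins, the inputs that produce a given transcript form a product set over the clients.

*Step 1: group 2 nearly learns the addresses.* Let $W=(\Pi,a^{(2)},\text{coins})$. By the product structure, $\sigma^2$ is independent of $(a^{(1)},\sigma^1)$ given $W$. Also $I(\sigma^2;W)\le H(\Pi\mid\text{coins})\le B$.

Call a cell *known* if its sign $\sigma$ in $\sigma^2$ satisfies $|\mathbb E[\sigma\mid W]|\ge1/2$. Pinsker's inequality gives $\mathbb E\big[\mathbb E[\sigma\mid W]^2\big]\le2I(\sigma;W)$. Since the signs are independent, the number $N$ of known cells satisfies $\mathbb EN\le8B$.

By (8), entry $l<J_m$ of memory block $m$ of $X_K$ contains the $\sigma^2$-sign of the level-$l$ cell of $z_m$, with coefficient
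$$\frac{\nu_2}n\,\lambda q^{K-m}\,\frac{\delta_m}2\ge\frac\epsilon{\sqrt K}.$$
Condition on $(W,a^{(1)},\sigma^1)$, which determines $\hat X$ and $\mathbf z$. If that cell is not known, the entry has conditional variance at least $3\epsilon^2/(4K)$. The expected number of such pairs $(m,l)$ is therefore at most $4K/3$.

Let $l_m$ be the lowest level at which the cell of $z_m$ is known, or $J_m$ if there is none. Then $\sum_m\mathbb El_m\le4K/3$. Given $W$, we can describe $z_m$ by $l_m$ in unary, the index of its cell among the known cells, and its index within the cell. If $l_m=J_m$, we use $\mathcal C_m$ as the cell. Lemma 2 and (7) give
$$H(\mathbf z\mid W)\le\sum_m\big((5p+1)\mathbb El_m+1+\log(1+8B)\big)\le10pK.\tag{11}$$

*Step 2: group 2 starts with little information.* Let $Y=(a^{(2)},\sigma^1,\sigma^2,\text{coins})$. It depends on $\mathbf z$ only through $(M_m^2)_m$. Given $z_m$, the vector $M_m^2$ is uniform on a ball of radius $nR_m/\nu_2$, and it always lies in a fixed ball of twice that radius. Hence $I(z_m;M_m^2)\le p$. Since $W$ is a function of $(\Pi,Y)$, Lemma 2 and (11) give
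$$I(\mathbf z;\Pi\mid Y)\ge p\sum_{m=1}^{K-1}\log_+\frac{R_m}{\delta_m}-14pK.\tag{12}$$

*Step 3: group 1 pays for this information.* Fix $Y$. Then $M=(\sqrt p\,M_m^1/s_m)_m$ is an injective function of $\mathbf z$. It is independent of the Gaussian vectors of group 1, and $\nu_1\|M\|^2\le16pK$.

Given $Y$, the strings written by group 1 form a prefix-free code for $\Pi$, so $H(\Pi\mid Y)\le B_1$. Apply Lemma 3 with $d'=p(K-1)$ and average over $Y$:
$$I(\mathbf z;\Pi\mid Y)\le B_1/\nu_1+18pK.\tag{13}$$

*Step 4: conclusion.* Combine (12) and (13), repeat the argument with the groups exchanged, and add the two bounds:
$$B\ge np\Big(\sum_{m=1}^{K-1}\log_+\frac{R_m}{\delta_m}-32K\Big).$$
Put $\underline b_m=\min(b_{m-1},b_m,b_{m+1})$. Since $q\in[1/2,2]$,
$$\frac{R_m}{\delta_m}\ge\frac{\ell^2}{24\cdot2^{13}\tau^2}\min_{|m'-m|\le1}\frac{q^{K-m'}w_{m'}}\theta .$$
Together with $\log_+x\ge\frac12\log(1+x^2)-\frac12$, this gives
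$$\log_+(R_m/\delta_m)\ge\underline b_m-18.5-2\log(\tau/\ell).$$
By (7), $p\,\underline b_m\ge d\,\underline b_m-d/2$. Finally, $\sum_{m\ge1}\underline b_m\ge\sum_{m\ge0}b_m-2V$. This proves Theorem 1. ∎

### Extension used in Corollary 1

Take $\mu=0$, case (F) and $r_m=\rho^m$. Beyond the last station $t_{K\tau-1}$, continue $\Phi$ with $\Phi''=\ell/2$ until $\Phi'$ vanishes at some $t^*$, and keep $\Phi$ constant afterwards. Add the passive points $(t,0,y)$ with $t\ge t_{K\tau}$ and $y\in\mathcal Y_{K-1}$, counted in round $K-1$.

The interval $[t_{K\tau-1},t_{K\tau}]$ obeys the same bounds as the other intervals of that round. Thus (9) holds between every new point and every station, and Step 3 of Lemma 4 is unchanged.

After the first $K$ rounds, the address stays zero and the memory stays constant. Each clock step is $1-\ell/2\le\rho$ times the previous one. Hence $\|\Delta_m^i\|\le\rho^m$ for all $m$, and the limit has the same memory as $X_K$. The proof of Theorem 1 used only the error on the memory, so it applies to the limit. The point $(t^*,0,0)$ minimizes every client's loss. ∎
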